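\documentclass[leqno,11pt]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\td}{{\rm d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{Sharp worst-case error of stationary points in the separated Ritz method for the spectral fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonconvex problem that arises when the decay rates in the Caffarelli--Silvestre extension are trained by minimizing the Ritz energy. The trial functions are sums of $n$ products $v_i(x)g_i(y)$, the factors $v_i$ range over $H^1_0$, and the energy is integrated exactly. For $(-\Delta)^s$ and sources in the unit ball of $\mathbb H^r$, $0\le r\le2$, the worst-case energy error of the global minimizer is $\exp(-(\pi+o(1))\sqrt{(r+s)n})$. We prove that, if $r+s>1/2$, every stationary point of rank $n$ and every local minimizer has error at most $\exp(-(\pi+o(1))\sqrt{(r+s-1/2)n})$. Once the first eigenvalue is normalized, this bound is uniform in the dimension and the domain. The loss of half a derivative is attained by local minimizers on every bounded Lipschitz domain. If $r+s<1/2$, the worst-case error of local minimizers does not tend to zero. Nevertheless, alternating minimization started from small decay rates converges to a point with root-exponentially small error, for every $s\in(0,1)$ and every $L^2$ source. For $r>0$ and $r+s>1/2$, it reaches the bound for stationary points in $O(n^{3/2})$ sweeps.
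\end{abstract}

\begin{keywords}
Ritz method; Fractional Laplacian; Caffarelli--Silvestre extension; Local minimizers; Alternating minimization; Rational approximation
\end{keywords}
\begin{AMS}
65N15; 35R11; 41A20; 65K10; 68T07
\end{AMS}

\section{Introduction}
Fractional powers of the Laplacian are a basic model of nonlocal diffusion, and many solvers for them start by trading nonlocality for one additional variable. In this paper, we determine how accurate a Ritz method is when the dependence on this variable is learned by local optimization.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with Dirichlet eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. For $0<s<1$ we consider
\begin{equation}\label{pde}
(-\Delta)^sU:=\sum_k\lambda_k^s(U,\phi_k)\phi_k=f\quad\text{in }\Omega.
\end{equation}
Put $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$. By \cite{CS,ST,NOS}, $U=u(\cdot,0)$, where
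\begin{equation}\label{ext}
\begin{cases}
\nabla\cdot(y^\alpha\nabla u)=0&\text{in }\mathcal D:=\Omega\times(0,\infty),\\
-\lim_{y\to0}y^\alpha u_y=d_sf&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega\times[0,\infty).
\end{cases}
\end{equation}

Gu and Ng \cite{GN} apply the deep Ritz method \cite{EY} to \eqref{ext}. They multiply networks by $e^{-\gamma'y}$ and $y^{2s}e^{-\gamma''y}$, and train the decay rates $\gamma',\gamma''$ together with the weights. Their error estimate assumes a particular factorization of $u$. Like the a priori analysis in \cite{LLW}, it concerns a global minimizer. The energy is not convex in the rates, however, and training can only be expected to find a stationary point. This leaves open whether a trained solution is accurate, and whether more trainable rates make it more accurate.

We answer both questions for the separated structure
\begin{equation}\label{sep}
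w(x,y)=\sum_{i=1}^nv_i(x)g_i(y).
\end{equation}
The profiles $g_i$ are either free or of the form $\psi(\gamma_iy)$ with trainable $\gamma_i$. Here $\psi(y)=e^{-y}$ for $s=1/2$, and in general $\psi$ combines a term $y^{2s}$ at the origin with exponential decay.

For profiles fixed in advance, \eqref{sep} is well understood. The $hp$ finite element method gives errors $e^{-c\sqrt n}$ \cite{MPSV,BMNOSS}. Ritz discretizations in $y$ are rational approximations \cite{DM,Hof}, and the best rational approximation of a power was determined by Stahl \cite{Stahl}.

Less is known when the profiles are optimized locally. The gap between minimizers and solutions of the Euler--Lagrange equations is discussed in \cite{LLM} for greedy separated approximations. For symmetric matrix equations, low-rank stationary points of the energy satisfy interpolation conditions \cite{BB}, and the associated iterative rational Krylov algorithm has a local convergence theory \cite{FBG}. The closest error estimates we know are those of Baratchart, Stahl and Wielonsky \cite{BSW}. They use orthogonality with a varying weight to study $L^2$ rational approximants of a fixed Markov function whose singularities are separated from the set of approximation. In \eqref{ext} there is no such separation, because the spectra in $x$ and in $y$ both extend to infinity.

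Normalize $\lambda_1=1$, let $f$ range over the unit ball of $\mathbb H^r(\Omega)$ with $0\le r\le2$, and put $\delta=r+s$. As a baseline, the worst-case energy error of the global minimizer is $\exp(-\pi\sqrt{\delta n}+O(\log n))$ (Theorem \ref{best}). Our main results are the following.
\begin{itemize}
\item If $\delta>1/2$, \emph{every} stationary point of rank $n$ and every local minimizer has error at most $\exp(-\pi\sqrt{(\delta-1/2)n}+C\log^3n)$. The constant depends only on $s$ and $r$ (Theorem \ref{main}).
\item The exponent $\pi\sqrt{\delta-1/2}$ is attained by local minimizers on every domain. For $\delta<1/2$ there are local minimizers of arbitrarily large rank whose error exceeds a fixed constant. The sources in these examples depend on $n$ (Theorem \ref{bad}).
\item Alternating minimization from distinct rates $\gamma_i\le1$ converges, with no condition on $\delta$, to a point with error at most $n^C\exp(-\pi\delta\sqrt{n/(\delta+1)})$. If $r>0$ and $\delta>1/2$, it reaches the bound of the first item after $O(n^{3/2})$ sweeps (Theorem \ref{train}).
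\end{itemize}
For $L^2$ sources, the landscape thus changes character at $s=1/2$.

All integrals are exact in this paper. The factors $v_i$ range over $H_0^1(\Omega)$, which idealizes a very wide network. The upper bounds for $L^2$ sources also hold for networks with frozen hidden layers (Corollary \ref{features}). We do not analyze the training of hidden weights, or the nonseparated networks of \cite{GN}.

Section 2 reduces the problem to a function of the decay rates. Section 3 studies the approximation by separated structures. Section 4 estimates the error of stationary points and of alternating minimization. Section 5 constructs the examples that prove sharpness, and Section 6 concludes.

\section{Minimization of Energy Functional}
After a dilation we may assume $\lambda_1=1$. Throughout, $n\ge2$ and
\begin{equation}\label{standing}
0\le r\le2,\qquad\|f\|_{\mathbb H^r}^2:=\sum_k\lambda_k^r(f,\phi_k)^2\le1,\qquad\delta:=r+s,\qquad\eta:=\delta-\tfrac12 .
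\end{equation}
Let $\mu$ be the measure that places the mass $(f,\phi_k)^2$ at $\lambda_k$ for each $k$. It is carried by $[1,\infty)$, and $\int\lambda^r\td\mu\le1$. Positive constants $c,C$ depend only on $s$ and $r$, except in the lower bounds of Theorems \ref{best} and \ref{bad}, where they may also depend on $\Omega$. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{The space of weak solutions}
The facts in this subsection are standard; see \cite{NOS}. Let $\cH$ be the space of functions in $H^1_{y^\alpha}(\mathcal D)$ that vanish on the lateral boundary, and set
\[
\|w\|_\cH^2=d_s^{-1}\int_{\mathcal D}y^\alpha|\nabla w|^2,\qquad\cI[w]=\tfrac12\|w\|_\cH^2-(f,w(\cdot,0)).
\]
Then $\cI[w]-\cI[u]=\frac12\|u-w\|_\cH^2$ and $\|U-w(\cdot,0)\|_{\mathbb H^s}\le\|u-w\|_\cH$. Hence every upper bound below is also a bound for the error in \eqref{pde}.

On $Y=H^1_{y^\alpha}(0,\infty)$ define $A_\lambda(g,\tilde g)=d_s^{-1}\int_0^\infty y^\alpha(g'\tilde g'+\lambda g\tilde g)\td y$. With the modified Bessel function $K_s$, let
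\[
\psi(y)=\frac{2^{1-s}}{\Gamma(s)}y^sK_s(y),\qquad\psi_\lambda(y)=\lambda^{-s}\psi(\sqrt\lambda\,y).
\]
Then $\psi(0)=1$ and
\begin{equation}\label{profile}
A_\lambda(\psi_\lambda,g)=g(0),\qquad\forall g\in Y,\ \lambda>0.
\end{equation}
Moreover, $\|\sum_k\phi_kg_k\|_\cH^2=\sum_kA_{\lambda_k}(g_k,g_k)$ and $u=\sum_k(f,\phi_k)\phi_k\psi_{\lambda_k}$.

\subsection{Separated structures}
We minimize $\cI$ over \eqref{sep} in two parametrizations:
\begin{itemize}
\item[(F)] the parameters are $v_i\in H_0^1(\Omega)$ and $g_i\in Y$;
\item[(R)] $g_i=\psi(\gamma_i\,\cdot)$, and the parameters are $v_i\in H_0^1(\Omega)$ and distinct rates $\gamma_i>0$.
\end{itemize}
A \emph{stationary point of order $n$} is a stationary point of (R), or a stationary point of (F) at which $w$ has rank $n$.

We call $z_i=\gamma_i^2$ the \emph{nodes} and list them in increasing order. Let $V(z)={\rm span}\{\psi_{z_i}\}$, let $w_z$ minimize $\cI$ over $H_0^1\otimes V(z)$, and put $E(z)=\|u-w_z\|_\cH^2\le1$.

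A finite-dimensional space $X\subset H_0^1$ has an $L^2$-orthonormal basis $v_i$ with mutually orthogonal gradients. The numbers $z_i=\|\nabla v_i\|^2$ are its \emph{Ritz values}. By \eqref{profile}, the minimizer of $\cI$ over $X\otimes Y$ is
\begin{equation}\label{half}
\sum_i(f,v_i)\,v_i(x)\,\psi_{z_i}(y).
\end{equation}

\begin{lemma}\label{basic}
{\rm(a)} The minimum in {\rm(F)} is attained, and its squared error is $\inf_zE(z)$.
{\rm(b)} A local minimizer of {\rm(F)} equals $u$ or has rank $n$.
{\rm(c)} Every stationary point of order $n$ is a function $w_z$ with $\nabla E(z)=0$.
\end{lemma}

\begin{proof}
(a) In a product orthonormal basis of $L^2_{y^\alpha}(\mathcal D)$, rank at most $n$ means that all minors of order $n+1$ vanish. This condition is weakly closed, so the minimum is attained. The factors of the minimizer are partial integrals of it, and hence lie in $H_0^1$ and $Y$. The value of the minimum follows from \eqref{half}.

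(b) If the rank is less than $n$, one of the two families is linearly dependent, say $\sum a_ig_i=0$ with $a_1\ne0$. Replacing each $v_i$ by $v_i+\epsilon a_iv$ does not change $w$, so for small $\epsilon$ we still have a local minimizer. Subtracting the two stationarity conditions for $g_1$ shows that $u-w$ is orthogonal to every product $v(x)g(y)$. Thus $w=u$.

(c) In case (F), stationarity in the $g_i$ gives \eqref{half}, and rank $n$ forces the nodes to be distinct. The map $\gamma\mapsto\psi(\gamma\,\cdot)\in Y$ is $C^1$, so $w$ is also stationary for (R). In case (R), stationarity in the $v_i$ means $w=w_z$, and the chain rule gives $\nabla E(z)=0$.
\end{proof}

\subsection{The energy as a function of the decay rates}
The formulas of this subsection are of the kind familiar from multipoint Pad\'e approximation and model reduction \cite{DM,BSW,BB}. Let
\[
\td\nu(t)=\frac{\sin\pi s}{\pi}t^{-s}\td t\quad(t>0),\qquad\text{so that}\qquad\int\frac{\td\nu(t)}{\lambda+t}=\lambda^{-s}.
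\]
Given $z$, put $p(\lambda)=\prod_i(\lambda-z_i)$. The measure $\td\nu(t)/p(-t)^2$ has moments up to order $2n-1$. It therefore has an orthogonal polynomial of degree $n$, whose zeros $0<t_1<\dots<t_n$ depend smoothly on $z$. Define
\[
q(\lambda)=\prod_j(\lambda+t_j),\qquad R=\frac pq,\qquad b(\lambda)=\int\frac{\td\nu(t)}{R(-t)^2(\lambda+t)}.
\]

\begin{lemma}\label{formula}
We have $E(z)=\int\cE\,\td\mu$, where
\begin{equation}\label{Emin}
\cE(\lambda)=\min_{\deg P\le n}\frac{p(\lambda)^2}{P(\lambda)^2}\int\frac{P(-t)^2}{p(-t)^2}\frac{\td\nu(t)}{\lambda+t}=R(\lambda)^2b(\lambda)=\lambda^{-s}-\rho(\lambda),
\end{equation}
and $\rho(\lambda)=\sum_j\beta_j/(\lambda+t_j)$ with all $\beta_j>0$. The $x$-factors of $w_z$ span $X(z)={\rm span}\{(-\Delta+t_j)^{-1}f\}$, and
\begin{equation}\label{grad}
\frac{\partial E}{\partial z_i}=-2b(z_i)\int\frac{R(\lambda)^2}{\lambda-z_i}\td\mu(\lambda).
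\end{equation}
\end{lemma}

\begin{proof}
Let $g_\lambda$ be the $A_\lambda$-projection of $\psi_\lambda$ onto $V(z)$, and let $\cE(\lambda)$ be its squared error. Then $E=\int\cE\,\td\mu$ and $\cE(\lambda)=\lambda^{-s}-g_\lambda(0)$. The form $A_\lambda$ is affine in $\lambda$, so \eqref{profile} at two parameters $\kappa,\kappa'$ gives
\[
A_\lambda(\psi_\kappa,\psi_{\kappa'})=\int\frac{(\lambda+t)\,\td\nu(t)}{(\kappa+t)(\kappa'+t)}.
\]
We may thus identify $\psi_\kappa$ with $1/(\kappa+t)$. For $\lambda$ not a node, $\psi_\lambda-V(z)$ then consists of the functions $P(-t)/((\lambda+t)p(-t))$ with $\deg P\le n$ and $P(\lambda)=p(\lambda)$. This proves the first equality in \eqref{Emin}. The admissible variations of $P(-t)$ are $\lambda+t$ times a polynomial of degree less than $n$. By orthogonality, a multiple of $q$ is optimal, which proves the second equality.

Orthogonality also shows that suitable multiples $e_j\in V(z)$ of $q(-t)/((t-t_j)p(-t))$ diagonalize all the forms, with $A_\lambda(e_j,e_j)=\lambda+t_j$. Hence $g_\lambda=\sum_je_j(0)e_j/(\lambda+t_j)$. The functions $g_{z_i}=\psi_{z_i}$ span $V(z)$, so $\beta_j=e_j(0)^2>0$. This gives $\rho$, and also $w_z=\sum_je_j(0)e_j(y)(-\Delta+t_j)^{-1}f$.

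Finally,
\[
E(z)=\iint\frac{R(\lambda)^2}{R(-t)^2}\frac{\td\mu(\lambda)\td\nu(t)}{\lambda+t},
\]
and this expression is minimal with respect to the $t_j$. We may therefore differentiate with the $t_j$ fixed. This multiplies the integrand by $-2(\lambda+t)/((\lambda-z_i)(t+z_i))$ and gives \eqref{grad}.
\end{proof}

By \eqref{grad}, $\nabla E(z)=0$ means that $p$ is orthogonal in $L^2(\td\mu/q^2)$ to all polynomials of lower degree. If $\mu$ has at most $n$ atoms, this forces $p=0$ on the atoms, and $w_z=u$. \emph{From now on we assume that $\mu$ has more than $n$ atoms.}

Let $p^+$ be the monic orthogonal polynomial of degree $n$ for $\td\mu/q^2$. Its zeros $T(z)=z^+$ are distinct and exceed $1$. As in the last proof, for every $t>0$,
\begin{equation}\label{amin}
a(t):=\int\frac{p^+(\lambda)^2}{q(\lambda)^2}\frac{\td\mu(\lambda)}{\lambda+t}=\min_{\deg P\le n}\frac{p^+(-t)^2}{P(-t)^2}\int\frac{P(\lambda)^2}{q(\lambda)^2}\frac{\td\mu(\lambda)}{\lambda+t}.
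\end{equation}
Inequalities between vectors of nodes are understood componentwise.

\begin{theorem}\label{sweep}
{\rm(a)} The map $T$ is one sweep of alternating minimization in {\rm(F)}. In particular $E(T(z))\le E(z)$. Also, $\nabla E(z)=0$ if and only if $T(z)=z$.

{\rm(b)} If $z$ is a local minimizer of $E$, then $w_z$ has rank $n$ and is a local minimizer of both {\rm(F)} and {\rm(R)}.

{\rm(c)} If $z\le\tilde z$, then $T(z)\le T(\tilde z)$.
\end{theorem}

\begin{proof}
(a) The spectral theorem identifies $X(z)$ with $\{P/q:\deg P<n\}\subset L^2(\mu)$. By orthogonality, the functions $p^+/((\lambda-z_i^+)q)$ are its Ritz vectors, with Ritz values $z_i^+$. Now use \eqref{half} and \eqref{grad}.

(b) The rank is $\dim X(z)=n$, and the claim for (R) is immediate. In (F), nearby factors $v_i$ span a space whose Ritz values $\tilde z$ are close to $T(z)=z$. By \eqref{half}, the squared error for any choice of the $g_i$ is at least $E(\tilde z)\ge E(z)$.

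(c) We use A.~Markov's argument \cite[\S6.12]{Sz}. Let $P$ be the monic orthogonal polynomial, with zeros $x_i$, of a measure $\varpi$ that depends on a parameter with logarithmic derivative $\varphi$. Differentiating the orthogonality relations gives
\[
\dot x_i\int\frac{P(x)^2}{(x-x_i)^2}\td\varpi=\int P(x)^2\frac{\varphi(x)-\varphi(x_i)}{x-x_i}\td\varpi .
\]
For $\td\nu/p(-t)^2$ and the parameter $z_i$, the function $\varphi(t)=-2/(t+z_i)$ is increasing. So every $t_j$ increases with $z_i$. In the same way, every $z_i^+$ increases with $t_j$.
\end{proof}

\section{Approximation by Separated Structures}
We use the logarithmic frequency $\tau=\log\lambda$ and write $\tau_i=\log z_i$. Set
\[
W(\lambda)=\lambda^s\rho(\lambda)\in(0,1],\qquad B(\lambda)=\prod_i\frac{\sqrt\lambda-\sqrt{z_i}}{\sqrt\lambda+\sqrt{z_i}},
\]
\[
G(\tau)=-\log B(e^\tau)^2=\sum_i\theta(\tau-\tau_i),\qquad\theta(\tau)=2\log\coth\frac{|\tau|}4 .
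\]
Thus $W(\lambda)$ is the fraction of the energy of the mode $\lambda$ that $V(z)$ captures. We have $\int_{\mathbb R}\theta=2\pi^2$, $\theta(\tau)\ge4e^{-|\tau|/2}$ and $|\theta'(\tau)|\le2/|\tau|$.

\subsection{The error of a single mode}
We need two classical tools. First, for positive numbers $\kappa=(\kappa_1,\dots,\kappa_m)$, the function
\[
\Pi_\kappa(x)=\tfrac12\prod_j(\sqrt{\kappa_j}+\sqrt{-x})^2+\tfrac12\prod_j(\sqrt{\kappa_j}-\sqrt{-x})^2
\]
is a polynomial of degree $m$, and for $x\ge0$
\begin{equation}\label{cheb}
|\Pi_\kappa(x)|\le\prod_j(x+\kappa_j),\qquad\Pi_\kappa(-x)\ge\tfrac12\prod_j(\sqrt x+\sqrt{\kappa_j})^2 .
\end{equation}
Second, let $\td\omega_t(x)=\sqrt t\,\td x/(\pi\sqrt x\,(x+t))$, a probability measure on $(0,\infty)$. The Poisson formula in the variable $\sqrt x$ gives, for $\kappa\ge0$,
\begin{equation}\label{poisson}
\int\log|x-\kappa|\,\td\omega_t=\log(t+\kappa),\qquad\int\log(x+\kappa)\,\td\omega_t=2\log(\sqrt t+\sqrt\kappa).
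\end{equation}
The next lemma uses Szeg\H{o}'s method \cite{Sz}. Upper bounds like the one in (a) hold for general Markov functions \cite{BBL}.

\begin{lemma}\label{mode}
{\rm(a)} $\sin(\pi s)B(\lambda)^2\le\lambda^s\cE(\lambda)=1-W(\lambda)\le4B(\lambda)^2$.

{\rm(b)} For each $i$ we have $W(e^\tau)\ge e^{-|\tau-\tau_i|}$, and some $j$ satisfies $|\log t_j-\tau_i|\le C$.
\end{lemma}

\begin{proof}
(a) For the upper bound take $P(-t)=\Pi_z(t)$ in \eqref{Emin}. For the lower bound write
\[
b(\lambda)=\sin(\pi s)\,\lambda^{-1/2}\int t^{1/2-s}R(-t)^{-2}\,\td\omega_\lambda(t).
\]
Jensen's inequality and \eqref{poisson} give $b(\lambda)\ge\sin(\pi s)\lambda^{-s}q(\lambda)^2\prod_i(\sqrt\lambda+\sqrt{z_i})^{-4}$. Multiply by $R(\lambda)^2$.

(b) We have $W(z_i)=1$ and $\lambda W'/W\in(s-1,s)$, which proves the first claim. For the second, rescale so that $z_i=1$, and hence $\rho(1)=1$. The terms with $t_j\ge K$ contribute at most $2\rho(K)\le2K^{-s}$ to $\rho(1)$. Those with $t_j\le1/K$ contribute at most $2K^{-1}\rho(1/K)\le2K^{s-1}$. For $K=K(s)$ large, these add up to less than $1$.
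\end{proof}

\subsection{The exponent one half}
The next lemma is the source of the half derivative. It says that $b$ behaves like $\lambda^{-s}$ far from the nodes, but like $\lambda^{-1/2}$ where the nodes are dense, whatever the value of $s$. Define
\[
\xi(\tau)=\frac12+\frac1\pi\arctan\left(\frac{1-W(e^\tau)}{1+W(e^\tau)}\tan\bigl(\pi(s-\tfrac12)\bigr)\right).
\]
This number lies between $s$ and $1/2$. By its definition and Lemma \ref{mode}(a),
\begin{equation}\label{xi}
|\xi(\tau)-\tfrac12|\le Ce^{-G(\tau)},\qquad\text{and}\qquad s-\xi(\tau)\ge cW(e^\tau)\ \text{ if }s>\tfrac12 .
\end{equation}

\begin{lemma}\label{phase}
For every $n$, all nodes, and all $\tau\le\tau'$,
\[
\frac{b(e^{\tau'})}{b(e^\tau)}\asymp\exp\Big(-\int_\tau^{\tau'}\xi\Big).
\]
\end{lemma}

\begin{proof}
For $\zeta$ in the upper half-plane put $\Phi(\zeta)=e^{i\pi s}-e^{-i\pi s}\zeta^s\rho(\zeta)$. Since $-\arg\zeta<\arg\rho(\zeta)<0$, the number $e^{-i\pi s}\zeta^s\rho(\zeta)$ lies in the lower half-plane. Hence ${\rm Im}\,\Phi\ge\sin\pi s$. Also ${\rm Im}\,b<0$. So $\arg\Phi+\arg b$ is a harmonic function with values in $(-\pi,\pi)$, and we compute its boundary values.

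The identity $R^2b=\zeta^{-s}-\rho$ continues analytically. At $\zeta=-t<0$ with $t\ne t_j$, it gives
\[
b(-t+i0)=t^{-s}\,\overline{\Phi(-t+i0)}\big/R(-t)^2,
\]
so the boundary value is $0$. At $\zeta=e^\tau$ we have $b>0$ and $\Phi=(1-W)\cos\pi s+i(1+W)\sin\pi s$, so the boundary value is $\pi\xi(\tau)$. A bounded harmonic function is the Poisson integral of its boundary values. Therefore, with a real constant $C_z$,
\[
\log\bigl(\Phi(\zeta)b(\zeta)\bigr)=C_z+\int_0^\infty\xi(\log\lambda)\Big(\frac1{\lambda-\zeta}-\frac1{\lambda+1}\Big)\td\lambda .
\]
Taking real parts at $\zeta=ie^\tau$ and using $0<\xi<1$, we get
\[
\log|\Phi b|(ie^\tau)-C_z=\int_{\mathbb R}\xi(\sigma)\Big(\frac1{1+e^{2(\tau-\sigma)}}-\frac1{1+e^{-\sigma}}\Big)\td\sigma=-\int_0^\tau\xi+O(1).
\]
For $\lambda>0$ we have $|\rho(i\lambda)|\le\sqrt2\rho(\lambda)\le\sqrt2\lambda^{-s}$, so $\sin\pi s\le|\Phi(i\lambda)|\le1+\sqrt2$. Likewise $|b(i\lambda)|\le\sqrt2\,b(\lambda)$, while ${\rm Re}\,b(i\lambda)-{\rm Im}\,b(i\lambda)\ge b(\lambda)$. Thus $|\Phi b|(i\lambda)\asymp b(\lambda)$, and the lemma follows.
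\end{proof}

\subsection{Approximation property}
We record the error of the global minimizer. Its exponent is the classical one of rational approximation \cite{Stahl}. We include a proof because the spectrum is discrete and the nodes may depend on $f$.

Fix a nonzero $\chi\in C_c^\infty(\Omega)$. For $\lambda\ge1$ we have $\|(-\Delta-\lambda)(\chi e^{i\sqrt\lambda x_1})\|\le C_\Omega\sqrt\lambda\|\chi\|$. Consequently,
\begin{equation}\label{gaps}
\text{every $\tau\ge0$ is within $C_\Omega e^{-\tau/2}$ of the logarithm of an eigenvalue.}
\end{equation}

\begin{theorem}\label{best}
Under \eqref{standing}, the global minimizer of {\rm(F)} has error at most $n^Ce^{-\pi\sqrt{\delta n}}$. On every domain and for every large $n$, there is a source with $\|f\|_{\mathbb H^r}=1$ for which this error is at least $n^{-C}e^{-\pi\sqrt{\delta n}}$.
\end{theorem}

\begin{proof}
Let $\ell=2\pi\sqrt{\delta n}-4\delta\log n$. The density $\varrho(\tau)=(\ell-\delta\tau)_+/(2\pi^2)$ on $[-4\log n,\infty)$ has mass $n$. Place $\tau_i$ where its primitive equals $i-1/2$. Then any interval $I$ contains at least $\int_I\varrho-1$ nodes. Apply this to the level sets of $\min\{\theta(\tau-\cdot),\theta(1/n)\}$ to get $G(\tau)\ge\ell-\delta\tau-C\log n$ for $\tau\ge0$. Lemma \ref{mode} gives $\cE(\lambda)\le n^Ce^{-\ell}\lambda^r$ for $\lambda\ge1$, which proves the upper bound.

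For the lower bound let $\ell=2\pi\sqrt{\delta n}+1$, $\sigma=10\log n$ and $I=[\sigma,\sigma+\ell/\delta]$. By \eqref{gaps} there are $K\le n^5$ eigenvalues $\kappa$ whose logarithms come within $n^{-4}$ of every point of $I$. Give each the mass $\kappa^{-r}/K$.

For arbitrary nodes we have $\int G=2\pi^2n$, whereas $\int_I(\ell-\delta(\tau-\sigma))\td\tau\ge2\pi^2n+c\ell$. So $G(\tau)<\ell-\delta(\tau-\sigma)$ on a subset of $I$ of measure at least $c$. This subset contains a point at distance at least $n^{-2}$ from all $\tau_i$. Within $n^{-4}$ of that point, $|G'|\le4n^3$. Hence one of the chosen eigenvalues has $G(\log\kappa)\le\ell+1-\delta(\log\kappa-\sigma)$. By Lemma \ref{mode} it contributes at least $n^{-C}e^{-\ell}$ to $E(z)$.
\end{proof}

\section{Ritz Method and Error Estimation}
\subsection{Error estimation}
We treat stationary points and steps of the iteration together. Let $z^+=T(z)$, and assume in this subsection that
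\begin{equation}\label{asc}
1\le z\le z^+ .
\end{equation}
This holds at every stationary point, where $z=z^+$. Define
\[
D(\tau)=\sum_i\log\frac{z_i^++e^\tau}{z_i+e^\tau},\qquad D_0=\sum_i\log\frac{z_i^+}{z_i},\qquad m(\tau)=e^{\tau-2D(\tau)}a(e^\tau)b(e^\tau).
\]
The function $D$ is nonincreasing, and $0\le D\le D_0$. We also use the smoothed node density
\[
H(\tau)=\int G(\log\lambda)\,\td\omega_{e^\tau}(\lambda)=\sum_i\theta^*(\tau-\tau_i),\qquad\theta^*=\theta*\frac1{2\pi\cosh(\cdot/2)} .
\]
Here $\int\theta^*=2\pi^2$ and $0\le\theta^*(\tau)\le C(1+|\tau|)e^{-|\tau|/2}$. Let $\cU$ be the set of points within $4\log n$ of some $\tau_i$. Separating the nodes according to whether they are within $4\log n$ of $\tau$, we obtain
\begin{equation}\label{H}
\int_\cU H\ge2\pi^2n-C,\qquad H(\tau)\le C(G(\tau)+1)\log n .
\end{equation}

The function $m$ plays the role of the error per unit of logarithmic frequency. We show that $m$ is very small wherever the nodes are dense, but cannot fall quickly from a point where it is large. A large error then leaves no room for $n$ nodes.

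\begin{lemma}\label{key}
For all $\tau\in\mathbb R$,
\begin{equation}\label{K}
m(\tau)\le Ce^{-s\tau},\qquad m(\tau)\le C\exp\Big(-\delta\tau-H(\tau)+2\min_i|\tau-\tau_i|\Big).
\end{equation}
For all $\tau\le\tau'$,
\begin{equation}\label{slopes}
m(\tau')\ge c\,m(\tau)\exp\Big(-\int_\tau^{\tau'}\xi\Big),\qquad m(\tau)\ge c\,e^{-2D_0}m(\tau')\exp\Big(-\int_\tau^{\tau'}(1-\xi)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The function $a(t)$ decreases and $ta(t)$ increases. So \eqref{slopes} follows from Lemma \ref{phase}.

Let $t=e^\tau$ and $Q=\prod_j(\sqrt t+\sqrt{t_j})^2$. By Lemma \ref{mode}, $R^2=\cE/b\le4\lambda^{-s}B^2/b$. Also $b(\lambda)\ge b(t)\min\{1,t/\lambda\}$. Hence \eqref{poisson} yields
\begin{equation}\label{outer}
\frac{p(-t)^2}{Q^2}=\exp\int\log R^2\,\td\omega_t\le C\,\frac{t^{-s}e^{-H(\tau)}}{b(t)} .
\end{equation}
Note that $p^+(-t)^2=e^{2D(\tau)}p(-t)^2$. Take $P=\Pi_{(t_1,\dots,t_n)}$ in \eqref{amin}. Since $\mu$ has mass at most $1$, \eqref{cheb} gives $ta(t)\le4p^+(-t)^2/Q^2$. With \eqref{outer}, this proves the first bound in \eqref{K}.

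For the second bound fix $j$ and take $P(\lambda)=\lambda\,\Pi_{(t_k)_{k\ne j}}(\lambda)$. By \eqref{cheb},
\[
\frac{|P(\lambda)|}{q(\lambda)|P(-t)|}\le\frac4Q\,\frac{\lambda(t+t_j)}{t(\lambda+t_j)}\le\frac8Q\,e^{|\tau-\log t_j|}\frac\lambda{\lambda+t}.
\]
For $0\le r\le2$ we have $\lambda^2t/(\lambda+t)^3\le(\lambda/t)^r$. Therefore
\[
ta(t)\le64\,e^{2|\tau-\log t_j|}\,t^{-r}\,p^+(-t)^2/Q^2 .
\]
Combine this with \eqref{outer}, and choose $j$ by Lemma \ref{mode}(b).
\end{proof}

\begin{lemma}\label{budget}
Assume \eqref{asc} and $D_0\le1$. Write $E(z^+)=e^{-\ell}$, and suppose that $\ell\le2\pi\sqrt{\delta n}$. Put $L=\ell+C\log n$ with $C$ sufficiently large. Then there is $\tau_*\in[0,L/\delta]$ such that, for all $\tau\in\cU$,
\begin{equation}\label{bud}
H(\tau)\le L-\delta\tau+\begin{cases}\int_{\tau_*}^\tau\xi,&\tau\ge\tau_*,\\[2pt]\int_\tau^{\tau_*}(1-\xi),&\tau\le\tau_*.\end{cases}
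\end{equation}
\end{lemma}

\begin{proof}
Let $v=(\ell+1)/\delta$. Since $\cE(\lambda)\le\lambda^{-s}$ for any nodes, the frequencies $\lambda>e^v$ contribute at most $e^{-\ell-1}$ to $E(z^+)$. Apply \eqref{Emin} to the nodes $z^+$ with $P=q$. As $|p^+(-t)|\ge|p(-t)|$, their error function is at most $b\,(p^+/q)^2$.

For $e^{j-1}<\lambda\le e^j$ we have $b(\lambda)\le e\,b(e^j)$ and $1\le2e^j/(\lambda+e^j)$. So these frequencies contribute at most $Cm(j)$. It follows that some integer $\tau_*\in[0,v+1]$ has $m(\tau_*)\ge ce^{-\ell}/(\ell+1)$. Now bound $m(\tau)$ from below by \eqref{slopes} and from above by \eqref{K}.
\end{proof}

\begin{proposition}\label{count}
Let $\delta>1/2$. If \eqref{asc} holds and $D_0\le1$, then
\[
E(z^+)\le\exp\bigl(-2\pi\sqrt{\eta n}+C\log^3n\bigr).
\]
\end{proposition}

\begin{proof}
We may assume $\ell\le2\pi\sqrt{\delta n}$, so that Lemma \ref{budget} applies.

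\emph{Step 1: the size of $\cU$.} If $r>0$, then $\delta-\xi\ge\min\{r,\eta\}>0$. If $r=0$, then $s>1/2$ and \eqref{xi} applies. In both cases $\delta-\xi(\tau)\ge cW(e^\tau)$. If $\tau_n>\tau_*$, then \eqref{bud} at $\tau_n$ gives $\int_{\tau_*}^{\tau_n}W(e^\tau)\td\tau\le CL$. By Lemma \ref{mode}(b), the $\tau_i$ in $[\tau_*,\tau_n]$ can be covered by $CL$ unit intervals. The same is true of those in $[0,\tau_*]$. Thus $|\cU|\le CL\log n$.

\emph{Step 2: reduction to the dense part.} Let $\cS=\{\tau\in\cU:\tau\ge0,\ G(\tau)\ge\log n\}$. On the rest of $\cU\cap[0,\infty)$, \eqref{H} gives $H\le C\log^2n$. The negative part of $\cU$ lies in $[-4\log n,0)$, where \eqref{bud} gives $H\le CL$. Hence
\begin{equation}\label{dense}
2\pi^2n\le\int_\cS H+CL\log^3n .
\end{equation}
On $\cS$ we have $|\xi-1/2|\le C/n$ by \eqref{xi}, and $|\cS|\le Cn$. After enlarging $L$ by a constant, we may therefore replace $\xi$ by $1/2$ on $\cS$ in \eqref{bud}. Off $\cS$ we use only $0\le\xi\le\delta$.

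\emph{Step 3: counting.} For $\tau\in\cS$ with $\tau\ge\tau_*$ we get $H(\tau)\le L-\delta\tau_*-\eta|\cS\cap[\tau_*,\tau]|$. For $\tau\in\cS$ with $\tau\le\tau_*$ we get $H(\tau)\le L+\tau_*-(\delta+1)\tau-\frac12|\cS\cap[\tau,\tau_*]|$. Put $x=|\cS\cap[0,\tau_*]|$. Integrating, and using $\int_{\cS\cap[0,\tau_*]}\tau\,\td\tau\ge x^2/2$, we find
\[
\int_\cS H\le F(\tau_*):=x(L+\tau_*)-\Big(\delta+\frac32\Big)\frac{x^2}2+\frac{(L-\delta\tau_*)^2}{2\eta}.
\]
For fixed $x$ the function $F$ is convex, and $x\le\tau_*\le L/\delta$. At the endpoints,
\[
F(x)=\frac{L^2-x\bigl(L-(\delta-\frac14)x\bigr)}{2\eta}\le\frac{L^2}{2\eta},\qquad F(L/\delta)\le\frac{(\delta+1)^2L^2}{2\delta^2(\delta+\frac32)}\le\frac{L^2}{2\eta}.
\]
For the second endpoint we maximized over $x$ and used $(\delta+1)^2(\delta-\frac12)=\delta^2(\delta+\frac32)-\frac12$. So \eqref{dense} gives $4\pi^2\eta n\le L^2+CL\log^3n$, and $\ell\ge2\pi\sqrt{\eta n}-C\log^3n$.
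\end{proof}

By Lemma \ref{basic} and Theorem \ref{sweep}(a), the case $z=z^+$ is our main result.

\begin{theorem}\label{main}
Let $\lambda_1=1$, $0<s<1$, $0\le r\le2$ and $r+s>1/2$. Let $w$ be any stationary point of order $n\ge2$, or any local minimizer of {\rm(F)}. Then
\begin{equation}\label{mainbound}
\|u-w\|_\cH\le\exp\Big(-\pi\sqrt{(r+s-\tfrac12)n}+C\log^3n\Big)\|f\|_{\mathbb H^r},
\end{equation}
where $C$ depends only on $s$ and $r$.
\end{theorem}

The theorem covers saddle points of rank $n$, and it assumes nothing about the structure of $u$. For $r<1/2$ we have $\mathbb H^r=H^r(\Omega)$, so no boundary condition is imposed on $f$. In particular, for $f\in H^1(\Omega)$ and every $s\in(0,1)$, the errors of all stationary points of order $n$ are $O(e^{-\kappa\sqrt n})$ for each $\kappa<\pi\sqrt s$.

\subsection{Implementation by alternating minimization}
One sweep $z\mapsto T(z)$ computes the $t_j$, solves the $n$ local problems $(-\Delta+t_j)v_j=f$, and takes the Ritz values of ${\rm span}\{v_j\}$ as the new nodes. If $r$ is known, one can start from the nodes of Theorem \ref{best} and keep its bound. The next theorem concerns a start from small rates, which uses no information about $f$. Small initial rates are also used in the experiments of \cite{GN}.

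\begin{theorem}\label{train}
Assume \eqref{standing} and $\lambda_1=1$. Let $z^0\le1$ be distinct nodes and $z^{k+1}=T(z^k)$.

{\rm(a)} The sequence $z^k$ increases to the smallest fixed point $\hat z$ of $T$, and
\[
\|u-w_{\hat z}\|_\cH\le n^C\exp\Big(-\pi\delta\sqrt{\frac n{\delta+1}}\Big).
\]

{\rm(b)} If $r>0$ and $\delta>1/2$, then $w_{z^k}$ satisfies \eqref{mainbound} for all $k\ge Cn^{3/2}$.
\end{theorem}

If $\mu$ has at most $n$ atoms, which we have excluded, the first sweep already produces $u$.

\begin{proof}
(a) By Lemma \ref{basic}, the global minimizer provides a fixed point of $T$. Any fixed point $z^*$ satisfies $z^0\le1\le z^*$, and also $z^0\le1\le z^1$. Theorem \ref{sweep}(c) gives $z^k\le z^{k+1}\le z^*$ for all $k$. The definition of $T$ extends continuously to repeated nodes, and its values always have distinct entries. So the limit $\hat z$ has distinct entries and is the smallest fixed point.

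If $1\le z\le\hat z$, then $z^k\le T^k(z)\le\hat z$, so $T^k(z)\to\hat z$. Since sweeps do not increase $E$,
\begin{equation}\label{order}
E(\hat z)\le E(z)\qquad\text{whenever }1\le z\le\hat z .
\end{equation}

Write $E(\hat z)=e^{-\ell}$. We may assume $\ell\le2\pi\sqrt{\delta n}$. Put $v=(\ell+2)/\delta$. We claim that fewer than $N_0=\lceil C_1(v+1)\rceil$ of the $\tau_i=\log\hat z_i$ exceed $v+4\log n$, if $C_1$ is large.

Otherwise move $N_0$ of them to new, almost equally spaced positions in $[0,v]$. The resulting vector satisfies $1\le z\le\hat z$. On $[0,v]$, removing the old nodes lowers $G$ by at most $n\theta(4\log n)\le C$, and adding the new ones raises it by at least $cC_1$. By Lemma \ref{mode}(a), a large $C_1$ at least halves $\cE$ on $[1,e^v]$. The frequencies above $e^v$ contribute at most $e^{-\ell-2}$. Thus $E(z)<E(\hat z)$, which contradicts \eqref{order}.

Apply Lemma \ref{budget} at $\hat z$, with $L$ so large that $v+8\log n\le L/\delta$. Each of the remaining nodes contributes at least $2\pi^2-C/n$ to the integral of $H$ over $\cU\cap[-4\log n,L/\delta]$. Since $0<\xi<1$, \eqref{bud} gives
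\[
2\pi^2n\le\int_0^{L/\delta}\bigl(L-\delta\tau+|\tau-\tau_*|\bigr)\td\tau+CL\log n\le\frac{(\delta+1)L^2}{2\delta^2}+CL\log n .
\]
Hence $\ell\ge2\pi\delta\sqrt{n/(\delta+1)}-C\log n$.

(b) By homogeneity take $\|f\|_{\mathbb H^r}=1$. Consider a step $z=z^k$, $z^+=z^{k+1}$ with $k\ge1$, which satisfies \eqref{asc}. By \eqref{Emin} with $P=q$,
\[
E(z^+)\le\iint\frac{p^+(\lambda)^2}{q(\lambda)^2}\,\frac{e^{-2D(\log t)}}{R(-t)^2}\,\frac{\td\mu(\lambda)\td\nu(t)}{\lambda+t}\le4e\sum_{j\ge0}m(j).
\]
For the second inequality, split the integral according to $e^{j-1}<\max\{\lambda,t\}\le e^j$. On that set $D(\log t)\ge D(j)$ and $1/(\lambda+t)\le4e^{j+1}/((\lambda+e^j)(t+e^j))$.

Suppose that $E(z^+)\ge e^{-2\pi\sqrt{\eta n}}$. The first bound in \eqref{K} then gives an integer $0\le j\le C\sqrt n$ with $m(j)\ge e^{-C\sqrt n}$. If $\tau_n>j$, compare the first inequality in \eqref{slopes} with the second bound in \eqref{K} at $\tau_n$. Since $\delta-\xi\ge\min\{r,\eta\}>0$, we obtain $\tau_n\le C\sqrt n$.

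So, as long as the error exceeds this level, the increasing sum $\sum_i\log z_i^k$ stays in $[0,Cn^{3/2}]$. Within $Cn^{3/2}+2$ sweeps, either the error falls below the level or some step has $D_0\le1$. In the second case Proposition \ref{count} applies. The error does not increase afterwards.
\end{proof}

The upper bounds use only that $\mu$ is carried by $[1,\infty)$ and has $\int\lambda^r\td\mu\le1$. They therefore extend to finitely many parameters.

\begin{corollary}\label{features}
Let $\lambda_1=1$ and $\|f\|_{L^2}\le1$. Restrict the $v_i$ to a finite-dimensional space $X_M\subset H_0^1(\Omega)$, for example the span of frozen neurons multiplied by a boundary factor. Let $u_M$ minimize $\cI$ over $X_M\otimes Y$. Then
\[
\|u-w\|_\cH^2=\|u-u_M\|_\cH^2+\|u_M-w\|_\cH^2 .
\]
With $r=0$ and $u_M$ in place of $u$, Theorem \ref{train}{\rm(a)} holds for every $s$, and Theorem \ref{main} holds for $s>1/2$. The constants do not depend on $X_M$.
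\end{corollary}

\begin{proof}
The identity is Galerkin orthogonality. For the rest, replace $-\Delta$ by its Galerkin restriction to $X_M$, whose eigenvalues are at least $1$, and $f$ by its $L^2$-projection onto $X_M$.
\end{proof}

\section{Examples}
We now show that both the exponent and the threshold in Theorem \ref{main} are sharp. Each of $n$ eigenmodes will trap one node, while one further mode remains unresolved.

\begin{theorem}\label{bad}
Let $\Omega$ be any bounded Lipschitz domain with $\lambda_1=1$, and let $0<s<1$, $0\le r\le2$. For every sufficiently large $n$ there is a combination $f$ of $n+1$ eigenfunctions, with $\|f\|_{\mathbb H^r}=1$, for which {\rm(F)} and {\rm(R)} have a local minimizer $w$ of rank $n$ with
\[
\|u-w\|_\cH\ge\begin{cases}n^{-C}\exp\bigl(-\pi\sqrt{(r+s-\frac12)n}\,\bigr),&r+s\ge\frac12,\\[2pt]c,&r+s<\frac12.\end{cases}
\]
\end{theorem}

\begin{proof}
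\emph{Step 1: the eigenvalues.} Let $A$ be a large absolute constant. We define a starting point $\bar\sigma$ and a density $\varrho$, constant on $(-\infty,\bar\sigma]$. If $\eta\ge0$, let $\ell=2\pi\sqrt{\eta n}$, $\bar\sigma=A\log n$, and
\[
\varrho(\bar\sigma+v)=A\log n+\frac{(\ell-\eta v)_+}{2\pi^2},\qquad v\ge0.
\]
If $\eta<0$, let $\bar\sigma$ be a large constant depending on $\Omega$, and let $\varrho(\bar\sigma+v)=A\log(e+v)$. In both cases $\varrho$ has Lipschitz constant at most $C$, and it varies by a factor of at most $2$ on unit intervals.

By \eqref{gaps} there are eigenvalues $\kappa_k=e^{\sigma_k}$ with $|\int_{\bar\sigma}^{\sigma_k}\varrho-k|\le1/4$ for $0\le k\le n$. Put
\[
h_k=\min\Bigl\{1,\min_{j\ne k}|\sigma_j-\sigma_k|\Bigr\}\ge\frac c{\varrho(\sigma_k)},\qquad G_k=\sum_{1\le j\le n,\ j\ne k}\theta(\sigma_k-\sigma_j).
\]
An interval $I$ contains at most $\int_I\varrho+2$ of the $\sigma_j$. Applying this to the level sets of $\min\{\theta(\sigma_k-\cdot),\theta(h_k)\}$ gives
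\begin{equation}\label{Gk}
G_k\le2\pi^2\varrho(\sigma_k)+C\log(1+\varrho(\sigma_k)).
\end{equation}

\emph{Step 2: a box of nodes.} Let $\epsilon_0=1$ and $\epsilon_k=(c_0h_k/k^2)^2$ for $k\ge1$, where $c_0\le1/4$ is chosen in Step 3. Until then, all constants are independent of $c_0$. Consider the box
\[
|\tau_k-\sigma_k|\le\epsilon_k,\qquad1\le k\le n .
\]
Every $\tau\in[\sigma_0,\sigma_n]$ is within distance $2$ of at least $c'\varrho(\tau)$ nodes, with an absolute constant $c'$. Hence $G(\tau)\ge c'\theta(2)\varrho(\tau)$, and for $A$ large we have $\int_{\sigma_0}^{\sigma_n}e^{-G}\le C$. By \eqref{xi} and Lemma \ref{phase}, uniformly in the box,
\begin{equation}\label{bk}
b(\kappa_k)\asymp b(\kappa_0)(\kappa_0/\kappa_k)^{1/2}.
\end{equation}
Since $|\theta'(\tau)|\le2/|\tau|$ and $\sum_{k\ge1}\epsilon_k/h_k\le C$, we also have
\begin{equation}\label{Bk}
B(\kappa_0)^2\asymp e^{-G_0},\qquad B(\kappa_k)^2\asymp(\tau_k-\sigma_k)^2e^{-G_k}\quad(k\ge1).
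\end{equation}

\emph{Step 3: the source.} Postponing the normalization, choose $f$ so that $\mu$ has the masses
\[
\mu_k=\kappa_k^{s-1/2}e^{G_k}\epsilon_k^{-3/2}\quad\text{at }\kappa_k,\qquad0\le k\le n .
\]
Let $a_k=\mu_kR(\kappa_k)^2=\mu_k\cE(\kappa_k)/b(\kappa_k)$. Lemma \ref{mode}(a), \eqref{bk} and \eqref{Bk} give
\[
a_k\asymp a_0\,\epsilon_k^{-3/2}(\tau_k-\sigma_k)^2,\qquad k\ge1 .
\]
By \eqref{grad}, $\partial E/\partial z_k=2b(z_k)\sum_{j=0}^na_j/(z_k-\kappa_j)$. On a face $|\tau_k-\sigma_k|=\epsilon_k$ of the box,
\[
\frac{a_k}{|z_k-\kappa_k|}\ge\frac{c\,a_0}{\epsilon_k^{1/2}\kappa_k}\ge\frac{c\,a_0}{c_0h_k\kappa_k},\qquad
\sum_{j\ne k}\frac{a_j}{|z_k-\kappa_j|}\le\frac{Ca_0}{h_k\kappa_k}\sum_{j=0}^n\epsilon_j^{1/2}\le\frac{Ca_0}{h_k\kappa_k}.
\]
For small $c_0$, the derivative $\partial E/\partial z_k$ therefore has the sign of $z_k-\kappa_k$ on this face. So $E$ attains its minimum over the box at an interior point $z$. By Theorem \ref{sweep}(b), $w_z$ is a local minimizer of rank $n$.

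\emph{Step 4: the error.} We have $E(z)\ge\mu_0\cE(\kappa_0)\ge c\,\kappa_0^{-1/2}$. On the other hand, \eqref{Gk} gives
\[
\|f\|_{\mathbb H^r}^2=\sum_k\kappa_k^r\mu_k\le C\sum_{k=0}^n(k+1)^6\,(1+\varrho(\sigma_k))^C\,e^{\eta\sigma_k+2\pi^2\varrho(\sigma_k)}.
\]
If $\eta>0$, then $\sigma_n\le\bar\sigma+\ell/\eta+1$, because $\ell^2/(4\pi^2\eta)=n$. Hence for $\eta\ge0$ each exponent is at most $\ell+C\log n$. Together with $\kappa_0\le n^C$, this gives $E(z)\ge n^{-C}e^{-\ell}\|f\|_{\mathbb H^r}^2$.

If $\eta<0$, then $\kappa_0\le C$ and $k\le C(1+\sigma_k)^2$. The $k$th term is at most $C(1+\sigma_k)^Ce^{\eta\sigma_k}$, so the sum is bounded uniformly in $n$. Thus $E(z)\ge c\|f\|_{\mathbb H^r}^2$. Normalizing $f$ completes the proof.
\end{proof}

\section{Conclusion}
For separated trial functions, exact integration and sources in $\mathbb H^r$ with $0\le r\le2$, we have determined the worst-case cost of replacing the global minimizer of the extended Ritz energy by a stationary point of full rank. When $r+s>1/2$, the cost is exactly half a derivative in the root-exponential rate. When $r+s<1/2$, uniform convergence is lost. Alternating minimization from small decay rates restores it, because the sweep preserves order and selects the smallest stationary point.

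Several questions remain open. At $r+s=1/2$ we have only a polynomial lower bound. We do not know whether the exponent in Theorem \ref{train}(a) is sharp, nor how many sweeps are needed when $r=0$ or $r+s\le1/2$. It would also be valuable to extend the analysis to trainable hidden layers in $x$ and to the quadrature-based energy of \cite{GN}.

\begin{thebibliography}{99}
\bibitem{BMNOSS} L. Banjai, J. M. Melenk, R. H. Nochetto, E. Ot\'arola, A. J. Salgado, and C. Schwab, \emph{Tensor FEM for spectral fractional diffusion}, Found. Comput. Math., 19 (2019).
\bibitem{BSW} L. Baratchart, H. Stahl, and F. Wielonsky, \emph{Asymptotic error estimates for $L^2$ best rational approximants to Markov functions}, J. Approx. Theory, 108 (2001).
\bibitem{BBL} B. Beckermann, J. Bisch, and R. Luce, \emph{On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices}, Numer. Algorithms, 91 (2022).
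\bibitem{BB} P. Benner and T. Breiten, \emph{On optimality of approximate low rank solutions of large-scale matrix equations}, Systems Control Lett., 67 (2014).
\bibitem{CS} L. Caffarelli and L. Silvestre, \emph{An extension problem related to the fractional Laplacian}, Comm. Partial Differential Equations, 32 (2007).
\bibitem{DM} V. Druskin and S. Moskow, \emph{Three-point finite-difference schemes, Pad\'e and the spectral Galerkin method. I. One-sided impedance approximation}, Math. Comp., 71 (2002).
\bibitem{EY} W. E and B. Yu, \emph{The deep Ritz method: A deep learning-based numerical algorithm for solving variational problems}, Commun. Math. Stat., 6 (2018).
\bibitem{FBG} G. Flagg, C. Beattie, and S. Gugercin, \emph{Convergence of the iterative rational Krylov algorithm}, Systems Control Lett., 61 (2012).
\bibitem{GN} Y. Gu and M. K. Ng, \emph{Deep Ritz method for the spectral fractional Laplacian equation using the Caffarelli--Silvestre extension}, arXiv:2108.11592, 2021.
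\bibitem{Hof} C. Hofreither, \emph{A unified view of some numerical methods for fractional diffusion}, Comput. Math. Appl., 80 (2020).
\bibitem{LLM} C. Le Bris, T. Leli\`evre, and Y. Maday, \emph{Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations}, Constr. Approx., 30 (2009).
\bibitem{LLW} J. Lu, Y. Lu, and M. Wang, \emph{A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations}, arXiv:2101.01708, 2021.
\bibitem{MPSV} D. Meidner, J. Pfefferer, K. Sch\"urholz, and B. Vexler, \emph{$hp$-finite elements for fractional diffusion}, SIAM J. Numer. Anal., 56 (2018).
\bibitem{NOS} R. H. Nochetto, E. Ot\'arola, and A. J. Salgado, \emph{A PDE approach to fractional diffusion in general domains: A priori error analysis}, Found. Comput. Math., 15 (2015).
\bibitem{Stahl} H. Stahl, \emph{Best uniform rational approximation of $x^\alpha$ on $[0,1]$}, Acta Math., 190 (2003).
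\bibitem{ST} P. R. Stinga and J. L. Torrea, \emph{Extension problem and Harnack's inequality for some fractional operators}, Comm. Partial Differential Equations, 35 (2010).
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, RI, 1975.
\end{thebibliography}
\end{document}
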